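# The Time to Eventual Equivalence in Gaussian Information Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liang, Mu and Syrgkanis (2018a) show that a decision-maker who samples from $K$ correlated Gaussian sources eventually acquires nearly the same signals whether she is myopic or forward-looking. We ask how late this can happen when the sources have equal payoff weights and unit noise, and the prior covariance matrix has eigenvalues in $[1/R,L]$.

For fixed $R,L$ with $RL>1$, and $K\to\infty$, the worst-case time until myopic signal counts stay within one of the counts optimal for a known deadline is asymptotic to $\frac12(R-1/L)(1+\sqrt{1+L})K^{3/2}$. The batch size needed for immediate optimality is asymptotic to $\frac13(R-1/L)K^{3/2}$. A bound of order $K^{3/2}$ also holds for a forward-looking decision-maker with quadratic loss.

For general time-dependent payoffs, no bound exists. We construct one environment with four sources in which, for every $T$, some decision problem makes it optimal with high probability to ignore three of the sources for $T$ periods. Hence the regularity condition in the eventual equivalence theorem cannot be removed.

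JEL codes: C44, D81, D83

Keywords: Information Acquisition, Myopic Choice, Lower Bounds, Optimal Design

## 1 Introduction

An analyst who values a firm by auditing its divisions must decide which division to audit next. A natural rule is to choose the audit that most reduces her uncertainty about the total. This rule can be a poor one at first. If two divisions book opposite sides of a large internal transfer, auditing either reveals little, although auditing both reveals a great deal. The analyst would like to know how long such mistakes can matter.

Liang, Mu and Syrgkanis (2018a), henceforth LMS, prove that in a Gaussian model they eventually stop mattering. LMS compare three decision-makers (DMs): one who is myopic, one who optimizes for a known deadline, and one who optimizes for a random deadline. Their Theorem 1 provides a date after which the three differ by at most one in the number of observations of each source. The date is the same for all decision problems. The theorem imposes a regularity condition, *strict variance decrease*, which their continuous-time version does not need. For the first two DMs and equal payoff weights, their Theorem 4 gives the date as $24(R+1)K^2$, where $R$ is the norm of the prior precision matrix.

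This paper determines how far these results can be improved. We keep the equal payoff weights and unit noise of LMS Theorem 4 throughout.

Section 3 shows that no bound in terms of $R$ and $K$ alone is possible, so LMS Theorem 4 is incorrect as stated. The missing parameter is the norm $L$ of the prior covariance matrix. Theorem 1 supplies a valid bound, $400(R+1)\sqrt{1+L}\,K^{3/2}$. It lowers the exponent of $K$. It also covers a forward-looking DM with quadratic loss, under any full-support deadline and without strict variance decrease.

Theorem 2 shows that $3/2$ is the right exponent, and finds the leading constant for the myopic DM when $R,L$ are fixed and $K\to\infty$. In the same limit, Theorem 3 finds the leading constant for the number of signals per period that makes myopic acquisition optimal from the start.

Theorem 4 shows that for general payoffs there is no bound at all. We exhibit four sources, the first of which can resolve at most $1/37$ of the prior variance. For every $T$ there is a decision problem in which, with probability close to one, an optimal DM observes only this source for $T$ periods. She does so because each of the other sources would be a wasted observation under one of the deadlines she may need to meet. The payoffs we construct are unbounded and time-dependent, as the LMS model allows. Thus LMS Theorem 1 is false without strict variance decrease.

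## 2 Related Literature

### 2.1 Dynamic Information Acquisition

Besides LMS, the closest work is its revision, Liang, Mu and Syrgkanis (2018b). Proposition 1 there shows that $8(R+1)K^{3/2}$ signals per period suffice for immediate optimality. The exponent $3/2$ thus first appears in that paper, as an upper bound on the batch size. We prove that it is necessary and find the constant. We also show that it governs a DM who observes one signal at a time, whose early mistakes must be tracked along her whole path. We know of no earlier lower bound for either question.

Liang, Mu and Syrgkanis (2022) give conditions under which a single continuous-time strategy is optimal across decision problems. Theorem 4 concerns an obstacle that arises from indivisible signals.

We borrow two ideas. The first is the switch deviation of LMS (Appendix F). We average it over neglected sources, which is a discrete counterpart of their even division of attention (Appendix M.5). The second is that a myopic DM avoids confounded sources. Liang and Mu (2020) show that this creates permanent learning traps when some sources are redundant. Our myopic examples are temporary versions of such traps.

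### 2.2 Statistics

Optimizing for a known deadline is a problem of Bayesian optimal design. Lemma 5 describes its solution approximately by Webster's method of apportionment (Balinski and Young (1982)). Apportionment methods were applied to the rounding of designs by Pukelsheim and Rieder (1992). Mussmann (2026) bounds the ratio of myopic to optimal risk in Bayesian linear regression. Our question is when the allocations themselves agree.

## 3 Benchmark Case: Two Confounded Sources

The DM wants to learn $\theta_1+\theta_2+\theta_3$, and source $i$ reports $\theta_i$ plus standard Gaussian noise. The prior covariance matrix is
$$V=I+Mvv',\qquad v=(0,1,-1)',$$
so $M$ is the variance of a transfer between divisions 2 and 3. For every $M>0$ we have $R=\|V^{-1}\|=1$.

After $k$ observations of source 1, another reduces the posterior variance by $1/((k+1)(k+2))$. A first observation of source 2 or 3 reduces it by $1/(M+2)$. The myopic DM therefore observes only source 1 for about $\sqrt M$ periods.

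Take $M=10^6$ and $t=24(R+1)K^2=432$. The myopic counts are $(432,0,0)$. Equal counts yield variance $3/145$, and any counts $q$ yield variance at least $1/(1+q_2)$. So the best allocation observes source 2 more than $47$ times. This contradicts LMS Theorem 4.

The gap in that proof is in its footnote 111. The footnote compares the value of one observation with the derivative of the posterior variance, and the comparison fails for a source that has never been observed.

## 4 General Model

### 4.1 Setup

There are $K\ge2$ states $\theta\sim\mathcal N(0,V)$, and the payoff-relevant state is $\omega=\theta_1+\dots+\theta_K$. Each period the DM chooses a source $i$ and observes $\theta_i$ plus independent standard Gaussian noise. This is the model of LMS Section 8.3 with equal weights, and it satisfies their identifiability condition (Assumption 3). For $RL>1$, let $\mathcal V(K,R,L)$ be the set of covariance matrices with all eigenvalues in $[1/R,L]$.

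A *division* $q\in\mathbb Z_+^K$ records the number of observations of each source. We write $|q|=\sum_iq_i$, $\mathbf 1$ for the vector of ones, and $e_i$ for the coordinate vectors. The posterior variance of $\omega$ and the *gain* from source $i$ are
$$f(q)=\mathbf 1'(V^{-1}+\operatorname{diag}q)^{-1}\mathbf 1,\qquad g_i(q)=f(q)-f(q+e_i).$$

In a *decision problem*, the final period is drawn from a full-support distribution $\pi$. If it is $t$, the DM takes an action $a$ and receives $u_t(a,\omega)$. As in LMS Assumption 2, at no date and posterior variance may a single action be optimal for almost every posterior mean. *Prediction* is the case $u_t=-(a-\omega)^2$.

### 4.2 Optimality Criteria

We compare three divisions at time $t$.

(a) A *myopic* division $m(t)$ results from always choosing a source with the largest gain.

(b) A *$t$-optimal* division $n(t)$ minimizes $f$ subject to $|q|=t$.

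(c) A *dynamically optimal* division $d(t)$ results from a strategy that maximizes expected payoff. It may depend on signal realizations.

Our results hold however ties are broken. The proofs use one result of LMS, their Lemma 3: a strategy whose division at time $t$ is $t$-optimal maximizes the expected date-$t$ payoff in every decision problem.

*Strict variance decrease* (LMS Assumption 4) is the following condition. For every proper subset $I$ of sources, some $j\notin I$ has $g_j(q)$ bounded away from zero over all $q$ with $q_j=0$ and sufficiently large counts in $I$. We do not impose it.

## 5 Time to Eventual Equivalence

### 5.1 A Bound for Any Number of Sources

**Theorem 1 (Time to a Gap of One).** *Let $V\in\mathcal V(K,R,L)$, and let the decision problem be prediction with any full-support $\pi$. If*
$$t\ge400(R+1)\sqrt{1+L}\,K^{3/2},$$
*then almost surely any two of $m(t)$, $n(t)$ and $d(t)$ differ by at most one in every coordinate.*

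The proof has two stages. While some sources are neglected, their average gain exceeds the gain from any heavily observed source, so neglect cannot last. Afterwards, the imbalance across sources contracts geometrically.

### 5.2 The Exact Worst Case

Fix $R,L$ with $RL>1$, and write
$$\rho=\tfrac12(R-1/L).$$
Let $T_K$ be the least $T$ such that $\|m(t)-n(t)\|_\infty\le1$ for all $t\ge T$, all $V\in\mathcal V(K,R,L)$ and all tie-breaking.

**Theorem 2 (Sharp Time).** *As $K\to\infty$,*
$$T_K\sim\rho\,\bigl(1+\sqrt{1+L}\bigr)K^{3/2}.$$

In the worst environment, one source is negatively correlated with the sum of the others, and those others confound one another. The myopic DM begins with about $\rho\sqrt{K(1+L)}$ observations of this source. At late dates its $t$-optimal count is about $t/K-\rho\sqrt K$. Observations cannot be returned, so the counts differ until the second quantity reaches the first. A mistake made in the first $O(\sqrt K)$ periods thus takes order $K^{3/2}$ periods to absorb.

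Suppose now that the DM chooses $B$ signals per period. She is myopic if each batch minimizes her next posterior variance. Let $B_K$ be the least $B_0$ such that, for all $B\ge B_0$ and all $V\in\mathcal V(K,R,L)$, every myopic strategy is optimal in every decision problem.

**Theorem 3 (Sharp Batch Size).** *As $K\to\infty$,*
$$B_K\sim\tfrac23\,\rho\,K^{3/2}.$$

Let $b=V^{-1}\mathbf 1$. The $t$-optimal count of source $i$ is approximately $|t/K-b_i|$, which may fall before it rises. It increases along multiples of $B$ when $B/K>\frac23b_i$. The largest possible $b_i$ is about $\rho\sqrt K$.

## 6 General Decision Problems

Theorem 1 and the continuous-time result of LMS (Theorem 9) both hold without strict variance decrease. One might expect the condition to be dispensable in general. Consider, however,
$$V^*=\begin{pmatrix}1/108&0&0&0\\0&9&-12&4/3\\0&-12&37&-23\\0&4/3&-23&65/3\end{pmatrix}.$$
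The prior variance of $\omega$ is $37/108$, of which source 1 can resolve at most $1/108$. By the proof of Theorem 1, all myopic and $t$-optimal counts are $t/4+O(1)$.

**Theorem 4 (Unbounded Delay).** *For every $T$ there is a neighborhood of $V^*$ with the following property. For every $V$ in it, every $\varepsilon>0$ and every full-support $\pi$, there are payoffs $u_t(a,\omega)$ defining a decision problem in which every optimal strategy satisfies*
$$\mathbb P\bigl(d(T)=(T,0,0,0)\bigr)\ge1-\varepsilon.$$
*Optimal strategies exist in this problem and have finite expected payoff.*

Taking $V=V^*$ shows that strict variance decrease cannot be dropped from LMS Theorem 1. That condition does hold for almost every $V$.¹ So even among environments that satisfy it, the date in LMS Theorem 1 admits no bound in terms of $K$, $R$ and $L$.

The environment has three features:

- Source 4 has zero gain at the prior.
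- Source 3 has zero gain after one observation of source 2.
- Source 2 has zero gain after 17 observations of source 3 and 18 of source 4.

Suppose the DM will learn, after her next observation, whether she must be well informed immediately, one period later, or 35 periods later. Each of sources 2, 3 and 4 is a wasted first step in one of these cases. Source 1 is worth little, but it is never wasted.

We choose payoffs under which a small shortfall in precision is very costly. The stakes vary so steeply with $\omega$ that even source 1 can reveal which deadline matters. Along typical histories none of the three becomes pressing, and the same dilemma recurs in the next period.

¹ The gain $g_j$ extends continuously to the countable compact set $\{q\in(\mathbb Z_+\cup\{\infty\})^K:q_j=0\}$. At each point it is a rational function of $V$ that is positive for diagonal $V$. For almost every $V$ it is therefore positive on the whole set, and hence bounded away from zero.

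## 7 Conclusion

With equal weights and fixed spectral bounds on the prior, myopic mistakes last order $K^{3/2}$ periods in the worst case, and forward-looking prediction settles within the same order of time. No such guarantee holds uniformly over decision problems. We have not determined the leading constant for forward-looking prediction, or the sharp dependence on unequal payoff weights.

## Appendix A Preliminary Results

Norms are Euclidean or operator norms unless marked. Write
$$P=V^{-1},\qquad b=P\mathbf 1,\qquad Q=\operatorname{diag}q,\qquad\Sigma=(P+Q)^{-1},\qquad\gamma=\Sigma\mathbf 1.$$
Then $f=\mathbf 1'\gamma$, $\|b\|\le R\sqrt K$, and
$$q_l\gamma_l+(P\gamma)_l=1,\qquad (Q+RI)^{-1}\preceq\Sigma\preceq(Q+I/L)^{-1}.\tag{1}$$
The Sherman–Morrison formula gives
$$g_l=\frac{\gamma_l^2}{1+\Sigma_{ll}},\qquad\gamma(q+e_l)=\gamma-\frac{\gamma_l}{1+\Sigma_{ll}}\Sigma e_l.\tag{2}$$
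Since $f(q)=\max_z\{2\cdot\mathbf 1'z-z'(P+Q)z\}$, with maximizer $\gamma(q)$,
$$f(\hat q)\ge f(q)-\sum_l(\hat q_l-q_l)\gamma_l(q)^2.\tag{3}$$
From (1) and $1+x/2-x^2/8\le\sqrt{1+x}\le1+x/2$ for $x\ge 0$,
$$q_l+\tfrac12-\frac{R+1}{q_l}\le q_l\sqrt{1+\Sigma_{ll}}\le q_l+\tfrac12,\tag{4}$$
where the left inequality is for $q_l\ge1$.

Finally, if $n$ is $t$-optimal and $n_i\ge1$, then $i$ is a myopic choice at $n-e_i$.

## Appendix B Proof of Theorem 1 (Time to a Gap of One)

Put $\Lambda=(R+1)\sqrt K$, $H=\lceil100\Lambda\rceil$ and $\bar H=3H\sqrt{1+L}$. Define the *imbalance*
$$\Delta(q)=\max_l(q+b)_l-\min_l(q+b)_l.$$
We show that all three divisions have $\Delta<3/2$ at the stated times. This suffices. The difference of two such divisions is an integer vector with sum zero and range less than 3, so its entries lie in $\{-1,0,1\}$.

### B.1 Comparing Gains

**Lemma 1.** *If $Z=\{l:q_l<H\}$ is nonempty and $q_i>\bar H$, then $g_i<|Z|^{-1}\sum_{j\in Z}g_j$.*

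*Proof.* Let $z=\|\gamma_Z\|/\sqrt{|Z|}$. Applying (1) outside $Z$ gives $H\|\gamma_{Z^c}\|\le\sqrt K+R\|\gamma\|$. Since $H\ge4R\sqrt K$,
$$R\|\gamma\|\le R\|\gamma_Z\|+R\|\gamma_{Z^c}\|\le\tfrac14Hz+\tfrac14+\tfrac14R\|\gamma\|.$$
Thus $R\|\gamma\|\le(Hz+1)/3$.

Applying (1) on $Z$ gives $\sqrt{|Z|}\le H\|\gamma_Z\|+R\|\gamma\|$. Hence $1\le Hz+(Hz+1)/3$, so $Hz\ge1/2$. It follows that $q_i|\gamma_i|\le1+R\|\gamma\|\le3Hz$. By (2),
$$g_i\le\gamma_i^2<\frac{z^2}{1+L}\le\frac1{|Z|}\sum_{j\in Z}g_j.\qquad\square$$

**Lemma 2.** *Suppose all counts are at least $H$ and $g_i(q)\ge g_j(q)$.*

*(a) If $q_j$ is the smallest count, then $q_i\le q_j+3\Lambda$.*

*(b) If $\Delta(q)\le7\Lambda$, then $(q+b)_i-(q+b)_j\le0.07(1+\Delta(q))$.*

*Proof.* Let $\eta=\Lambda/\min_lq_l\le0.01$. By (1), $|q_l\gamma_l-1|\le R\|\gamma\|\le\eta$ for every $l$. In particular, $\gamma$ is positive.

(a) By (2) and (4), $(1+\eta)/q_i\ge(1-\eta)/(q_j+\frac12)$. The claim follows from $\eta q_j=\Lambda\ge1$.

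(b) Write $\Delta=\Delta(q)$, $\beta=(q+b)_i$ and $\xi=\Sigma(q+b-\beta\mathbf 1)$. Since $(P+Q)\mathbf 1=q+b$, we have $\beta\gamma=\mathbf 1-\xi$. Also $\|\xi\|\le\Delta\sqrt K/H$ and $q_i\xi_i=-(P\xi)_i$. Hence $|\xi_i|\le\Delta/(100H)<0.001$.

Let $y=\gamma/\sqrt{g_i}$. Then $y_i=\sqrt{1+\Sigma_{ii}}\in[1,1+1/(2H)]$ and $y_j\le\sqrt{1+\Sigma_{jj}}$. Moreover $y=\nu(\mathbf 1-\xi)$ with $\nu=y_i/(1-\xi_i)$, and $|\nu-1|\le(1+\Delta)/H\le 1$. Therefore
$$\|y-\mathbf 1\|\le3(1+\Delta)\sqrt K/H.$$
By (1), $q_iy_i+(Py)_i=q_jy_j+(Py)_j$. Using (4),
$$(q+b)_i-(q+b)_j\le\frac{R+1}H+2R\|y-\mathbf 1\|\le0.07(1+\Delta).\qquad\square$$

### B.2 Switch Deviations

The expected loss in prediction is $\mathbb E\sum_u\pi(u)f(q(u))$. An optimal strategy therefore almost surely follows a path that minimizes this sum over deterministic paths. Such paths exist by compactness. We claim that they, and myopic paths, have two properties.

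(i) No source with count above $\bar H$ is observed while some count is below $H$.

(ii) If $i$ is observed in period $t_0$ and $j\ne i$, then for some $u\ge t_0$ we have $q_j(u)=q_j(t_0)$ and $g_i\ge g_j$ at $q(u)-e_i$.

For a myopic path, (i) follows from Lemma 1, and (ii) holds with $u=t_0$.

For a minimizing path, exchange the observation of $i$ in period $t_0$ with a specified later observation of $j$. If that observation never occurs, simply replace $i$ by $j$. Let $U_j$ be the set of dates whose divisions change. Optimality requires
$$\sum_{u\in U_j}\pi(u)\,(g_i-g_j)\bigl(q(u)-e_i\bigr)\ge0.\tag{5}$$
Choosing the next observation of $j$ gives (ii), because $\pi$ has full support.

Suppose (i) fails in period $t_0$. For each $j$ with $q_j(t_0)<H$, choose the observation that brings its count to $H$. Then $U_j=\{u\ge t_0:q_j(u)<H\}$. Sum (5) over these $j$. By Lemma 1, every date that appears contributes a strictly negative amount. This is a contradiction.

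### B.3 Completing the Proof

Take a path satisfying (i) and (ii). Suppose $i$ is observed when its count exceeds $\bar H$. By (i), all counts are at least $H$. Apply (ii) and Lemma 2(a) with $j$ a least observed source. The new count of $i$ then exceeds the smallest count by at most $3\Lambda+1\le4\Lambda$, which also holds trivially if $i$ is itself least observed. Hence at all times
$$\max_lq_l\le\max\{\bar H+1,\ \min_lq_l+4\Lambda\}.$$
From $T_0=\lfloor K(\bar H+1)\rfloor+1$ onward, the largest count exceeds $\bar H+1$. All counts are then at least $H+1$, and $\Delta\le6\Lambda$.

Suppose $\Delta(q(u))\le D\le6\Lambda$ for all $u\ge T'$, where $T'\ge T_0$. Take $t>T'+KD$, and let $i$ and $j$ be distinct sources that maximize and minimize $q(t)+b$. The average of $q+b$ has risen by more than $D$ since $T'$. So the last observation of $i$ occurred at some $t_0\in(T',t]$.

Let $\hat q=q(u)-e_i$ be given by (ii). Then $\hat q_i\ge q_i(t)-1$, $\hat q_j\le q_j(t)$ and $\Delta(\hat q)\le D+1$. Lemma 2(b) yields
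$$\Delta(q(t))\le1+0.07(D+2).$$
If $D\ge3/2$, the right side is at most $0.83D$, and this improvement takes at most $2KD$ periods. Starting from $D=6\Lambda$, we obtain $\Delta<3/2$ at all times from
$$T_0+12K\Lambda/0.17\le400K\Lambda\sqrt{1+L}$$
onward.

Now let $n$ be $t$-optimal with $t\ge T_0$. Take $i$ with the largest count, and apply Lemmas 1 and 2(a) at $n-e_i$. This shows that all counts of $n$ are at least $H+1$ and that $\Delta(n)\le6\Lambda$. Next take $i$ maximizing $n+b$. Lemma 2(b) at $n-e_i$ gives $\Delta(n)\le1+0.07(\Delta(n)+2)$, so $\Delta(n)<3/2$. $\square$

## Appendix C Asymptotic Characterization

In Appendices C–E we consider arbitrary sequences of environments and dates with $K\to\infty$. The numbers $R$, $L$ and $\varepsilon>0$ are fixed, and all error terms are uniform over sources.

Write $P=cI+E$ with $c=\frac12(R+1/L)$. Then $\|E\|\le\rho$ and $|b_l|\le\rho\sqrt K+c$.

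For a division $q$, define
$$s=|q|/K,\qquad\sigma=(\max_lg_l)^{-1/2},\qquad y=\sigma\gamma.$$
By (1) and (2),
$$q_ly_l+(Py)_l=\sigma,\qquad|y_l|\le\sqrt{1+\Sigma_{ll}}\le\sqrt{1+L}.\tag{6}$$
A myopic choice $i$ has $|y_i|=\sqrt{1+\Sigma_{ii}}\ge1$. Summing (6) over $l$ and using (4) gives $\sigma\le s+O(1)$. Row $i$ of (6) then shows that every myopic choice satisfies
$$q_i\le s+\rho\sqrt{K(1+L)}+O(1).\tag{7}$$

Call a sequence of divisions *nearly uniform* if $s\to\infty$ and $q_l=(1+o(1))s$ outside a set of $o(K)$ sources.

**Lemma 3.** *(a) Myopic and $t$-optimal divisions with $s\to\infty$ are nearly uniform.*

*(b) Let $q$ be nearly uniform, and put $r=\sigma/s\le1+o(1)$. Then $\|y-r\mathbf 1\|=o(\sqrt K)$. Moreover, every source $l$ and every myopic choice $i$ satisfy*
$$q_l\ge r|s-b_l|-o(\sqrt K),\qquad q_i\le r|s-b_i|+o(\sqrt K).\tag{8}$$

*Proof.* (a) We first show $f\le(1+o(1))K/s$. For a $t$-optimal division, compare with $\lfloor s\rfloor\mathbf 1$.

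For a myopic path, (2) and the Cauchy–Schwarz inequality give $f^2\le K(K+\operatorname{tr}\Sigma)\max_lg_l$. Each step therefore raises $1/f$ by at least $1/(K(K+\operatorname{tr}\Sigma))$. By (1),
$$\operatorname{tr}\Sigma\le\min\{LK,\ RLf\}.$$
The first bound gives $f=O(K/\sqrt s)$ after $\lceil K\sqrt s\rceil$ steps. By the second, each later step raises $1/f$ by at least $(1-o(1))/K^2$. This proves the bound on $f$.

Now let $z_l=(q_l+R)/(s+R)$, which has mean one. By (1), the mean of $1/z_l$ is at most $(s+R)f/K\le1+o(1)$. So the mean of $(z_l-1)^2/z_l$ tends to zero, which proves (a).

(b) By (6), $\|Py\|=O(\sqrt K)$. Outside the exceptional set,
$$y_l=\frac{\sigma-(Py)_l}{q_l}=r+o(1)+O\bigl(|(Py)_l|/s\bigr).$$
On the exceptional set, $y_l-r$ is bounded. Thus $\|y-r\mathbf 1\|=o(\sqrt K)$, and
$$q_ly_l=r(s-b_l)+o(\sqrt K).\tag{9}$$
Now use $q_l|y_l|\le q_l+\frac12$ and $|y_i|\ge1$. $\square$

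**Lemma 4.** *If $n$ is $t$-optimal and $s=t/K\ge\varepsilon\sqrt K$, then $n_l=|s-b_l|+o(\sqrt K)$ for every $l$. For some $j$, we also have $\|\gamma(n-e_j)\|=(1+o(1))\sqrt K/s$.*

*Proof.* Whenever $n_j\ge1$, the division $n-e_j$ is nearly uniform and $j$ is a myopic choice there. So (8) gives $n_j\le|s-b_j|+o(s)$ for every $j$.

At least half the sources have $|b_j|\le2R$. Choose one of them with $n_j=(1+o(1))s$. At $n-e_j$, the second inequality in (8) forces $r\to1$. The first then gives $n_l\ge|s-b_l|-o(s)$ for every $l$, and Lemma 3(b) gives the claim about $\gamma$.

If $t$ is below the bound in Theorem 1, then $o(s)=o(\sqrt K)$. Otherwise $\Delta(n)<3/2$. Since $b$ has bounded mean, this gives $n_l=s-b_l+O(1)$. $\square$

**Lemma 5.** *Let $n$ be $t$-optimal with $s=t/K\ge2\rho\sqrt K$. There is a number $\sigma^*$ such that $y^*=\sigma^*\gamma(n)$ satisfies*
$$|(n_l+c)(1-y^*_l)|\le\tfrac12+o(1)\quad\text{for every }l.$$
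*Moreover, $n_l=s-b_l+O(1)$.*

*Proof.* By Lemma 4, all counts lie in $[s/3,2s]$ for large $K$. Define
$$A_l(q)=(q_l+c)\gamma_l(q)=1-(E\gamma(q))_l.$$
At every $n-e_j$ we have $\|\Sigma\|=O(1/s)$. Hence $\|\gamma\|=O(1)$, $A_j=O(1)$ and $\gamma_j=O(1/s)$. By (2), $A_l(n-e_j)=A_l(n)+O(s^{-2})$. The second claim of Lemma 4 now gives $A_l:=A_l(n)\in[\frac13,2]$.

At these divisions, (2) and (4) give $g_l^{-1/2}=(q_l+c+\frac12)/A_l+O(1/s)$. Since $j$ is a myopic choice at $n-e_j$,
$$\frac{n_j+c-\frac12}{A_j}\le\frac{n_l+c+\frac12}{A_l}+O(1/s)\quad\text{for all }j,l.$$
Let $\sigma^*$ be the maximum of the left side over $j$. The first claim follows because $(n_l+c)(1-y_l^*)=n_l+c-\sigma^*A_l$.

In particular $\|y^*-\mathbf 1\|=O(\sqrt K/s)=O(1)$. So the identity $(n_l+c)y_l^*+(Ey^*)_l=\sigma^*$ gives $n_l+b_l=\sigma^*+O(1)$. Averaging over $l$ shows $\sigma^*=s+O(1)$. $\square$

## Appendix D Proof of Theorem 2 (Sharp Time)

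### D.1 The Lower Bound

Let $N=K-1$ and
$$P=I/L+\rho vv',\qquad v=(1,N^{-1/2},\dots,N^{-1/2})'.\tag{10}$$
The eigenvalues of $P$ are $1/L$ and $R$, and $b_1=c+\rho\sqrt N$.

At $q=ke_1$, symmetry gives $\gamma_2=\dots=\gamma_K$, and (1) becomes
$$(k+c)\gamma_1+\rho\sqrt N\gamma_2=1,\qquad\rho\gamma_1/\sqrt N+c\gamma_2=1.$$
For large $K$, therefore,
$$\left|\frac{\gamma_1}{\gamma_2}\right|=\frac{\rho\sqrt N-c}{k+c-\rho/\sqrt N}.$$
Also $(k+c)\sqrt{1+\Sigma_{11}}=k+O(1)$ and $\Sigma_{22}\ge1/P_{22}=L-O(1/K)$. By (2), source 1 is the unique myopic choice for all $k\le\rho\sqrt{K(1+L)}-O(1)$.

Take $0<\varepsilon<1$ and $t=\lfloor(1+\sqrt{1+L}-\varepsilon)\rho K^{3/2}\rfloor$. Then $m_1(t)\ge\rho\sqrt{K(1+L)}-O(1)$, while Lemma 4 gives
$$n_1(t)=(\sqrt{1+L}-\varepsilon)\rho\sqrt K+o(\sqrt K).$$
The gap tends to infinity, so $T_K>t$ for large $K$.

### D.2 The Upper Bound

Suppose that along some sequence
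$$s=t/K\ge(1+\sqrt{1+L}+\varepsilon)\rho\sqrt K$$
and $\|m(t)-n\|_\infty\ge2$, where $n$ is $t$-optimal. Note that $s>2\rho\sqrt K$.

*Step 1: Locating a mistake.* We find an earlier myopic division $q$, with next choice $i$, and a source $j$, such that $h=q-n$ satisfies
$$h_l\le1\text{ for all }l,\qquad\textstyle\sum_lh_l<0,\qquad h_i\ge0,\qquad h_i-h_j\ge2.\tag{11}$$
If some count reaches $n_i+2$ by time $t$, take the division just before this first happens. Then $h_i=1$, and some $h_j$ is negative. Otherwise $m_j(t)\le n_j-2$ for some $j$ and $m_i(t)=n_i+1$ for some $i$. In that case take the division just before the last observation of $i$.

*Step 2: The mistake occurs late.* Let $\tilde s=|q|/K\le s$, and let $\sigma,y,r$ refer to $q$. By Lemma 5,
$$q_i\ge s-b_i-O(1)\ge(\sqrt{1+L}+\varepsilon)\rho\sqrt K-O(1).$$
Thus (7) forces $\tilde s\to\infty$. Lemma 3 then gives
$$s-b_i\le r|\tilde s-b_i|+o(\sqrt K).$$
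If $\tilde s<b_i$, the right side is at most $(1+o(1))\rho\sqrt K$, which is too small. So $b_i\le\tilde s\le s$.

Since $s-b_i$ is of order $s$ and $r\le1+o(1)$, we conclude that $r\to1$ and $\tilde s/s\to1$. By (8), all counts of $q$ are at least $s/3$. By (9), $y_i>0$.

*Step 3: Comparing rounding errors.* Take $\sigma^*,y^*$ from Lemma 5, and define
$$p_l=(q_l+c)(1-y_l),\qquad p_l^*=(n_l+c)(1-y_l^*),$$
$$u=p-p^*,\qquad\zeta=E(y-y^*),\qquad\alpha=\max\{0,-\zeta_i\}.$$
Multiply the identity in (1) by $\sigma$ at $q$ and by $\sigma^*$ at $n$, and subtract. This gives
$$u=h-(\sigma-\sigma^*)\mathbf 1+\zeta.\tag{12}$$

By (4) and (6), $p_l\ge-\frac12-o(1)$ for all $l$, and $p_i=-\frac12+o(1)$. Since $|p^*_l|\le\frac12+o(1)$, we have $u_l\ge-1-o(1)$ and $u_i\le o(1)$. Then (11) and (12) imply
$$\zeta_j-\zeta_i\ge1-o(1).\tag{13}$$
Row $i$ of (12) gives $\sigma^*-\sigma\le\alpha+o(1)$. Consequently
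$$-1-o(1)\le u_l\le1+\alpha+\zeta_l+o(1),\qquad\frac1K\sum_lu_l\le\alpha+\frac{\|\zeta\|}{\sqrt K}+o(1).\tag{14}$$
In particular $|p_l|=O(1+\|\zeta\|)$.

Next,
$$s(y_l-y^*_l)+u_l=-p_l\Bigl(\frac s{q_l+c}-1\Bigr)+p^*_l\Bigl(\frac s{n_l+c}-1\Bigr).$$
The factors in parentheses are bounded, and they are $o(1)$ outside $o(K)$ sources. Since $\|E\|/s\le1/(2\sqrt K)$, it follows that
$$\|\zeta\|\le\frac{\|u\|}{2\sqrt K}+o(1+\|\zeta\|).\tag{15}$$

*Step 4: The contradiction.* By (14), $\|u\|\le\sqrt K(1+\alpha+o(1))+\|\zeta\|$. Together with (15) and $\alpha\le\|\zeta\|$, this gives $\alpha\le\|\zeta\|\le1+o(1)$.

By (14) again, $u$ lies within distance $o(\sqrt K)$ of a vector in $[-1,1+\alpha]^K$ whose mean is at most $\alpha+o(1)$. Every $x\in[-1,1+\alpha]$ satisfies $x^2\le1+\alpha+\alpha x$. So (15) gives
$$4\|\zeta\|^2\le1+\alpha+\alpha^2+o(1).$$
On the other hand, (13) gives $\|\zeta\|^2\ge\alpha^2+(1-\alpha)^2-o(1)$. Combining the two yields
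$$7\alpha^2-9\alpha+3\le o(1).$$
The left side is at least $3/28$, a contradiction. $\square$

## Appendix E Proof of Theorem 3 (Sharp Batch Size)

Let $s=B/K\ge(\frac23+\varepsilon)\rho\sqrt K$. By Lemma 4, uniformly over $k\ge1$ and over optimal divisions,
$$n_l((k+1)B)-n_l(kB)=|(k+1)s-b_l|-|ks-b_l|+o(\sqrt K)\ge\min\{s,\,3s-2b_l\}-o(\sqrt K).$$
This is positive for large $K$. So every $(k+1)B$-optimal division can be reached from every $kB$-optimal division.

By induction, a myopic strategy is $kB$-optimal after every period $k$. A batch strategy is a special case of a one-at-a-time strategy, so LMS Lemma 3 shows that it maximizes the expected payoff at every date. It is therefore optimal.

Conversely, take the environment (10) and $B=\lfloor(\frac23-\varepsilon)\rho K^{3/2}\rfloor$ with $0<\varepsilon<\frac16$. Lemma 4 gives
$$n_1(B)=(\tfrac13+\varepsilon+o(1))\rho\sqrt K,\qquad n_1(2B)=(\tfrac13-2\varepsilon+o(1))\rho\sqrt K.$$
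The first myopic batch is $B$-optimal, so it cannot be completed to a $2B$-optimal division. The myopic strategy is thus strictly suboptimal for prediction when $\pi(2)$ is close enough to one. $\square$

## Appendix F Proof of Theorem 4 (Unbounded Delay)

### F.1 Every Other First Step Can Be Wasted

Define three bundles of observations:
$$p^4=0,\qquad p^3=e_2,\qquad p^2=17e_3+18e_4.$$

**Lemma 6.** *Let $V=V^*$, $t\ge0$ and $j\in\{2,3,4\}$. If $q\ge te_1+e_j$ and $|q|=t+1+|p^j|$, then*
$$f(q)>f\bigl((t+1)e_1+p^j\bigr).$$

*Proof.* Let $W$ be the lower $3\times3$ block of $V^*$. Its leading minors are $9$, $189$ and $38/9$, so it is positive definite. We have
$$f(q)=\frac1{108+q_1}+F(q_2,q_3,q_4),$$
where $F$ is the posterior variance function for $W$. For this block, $\gamma$ solves $\gamma+WQ\gamma=W\mathbf 1=(-\frac53,2,0)'$. Substitution verifies the following values.

| $(q_2,q_3,q_4)$ | $(\gamma_2,\gamma_3,\gamma_4)$ | $F$ |
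|---|---|---|
| $(0,0,0)$ | $(-5/3,\ 2,\ 0)$ | $1/3$ |
| $(1,0,0)$ | $(-1/6,\ 0,\ 2/9)$ | $1/18$ |
| $(0,17,18)$ | $(0,\ 1/108,\ 1/108)$ | $1/54$ |

*Case $j=4$.* Here $q=te_1+e_4$. Source 4 has zero gain at $te_1$, and source 1 has positive gain.

*Case $j=3$.* Here $q=te_1+e_3+e_l$ for some $l$. If $l=2$, then $F(1,1,0)=F(1,0,0)$, and $q$ has one fewer observation of source 1.

If $l=1,3,4$, then $F$ falls from $1/3$ by $2/19$, $8/75$ and $272/997$ respectively. Each is less than the reduction $5/18$ achieved by $p^3$. Since $q_1\le t+1$, the claim follows.

*Case $j=2$.* Write $q_1=t+1+h$ with $h\ge-1$. Then $q_3+q_4\le34-h$. Applying (3) at $(0,17,18)$ gives
$$F(q_2,q_3,q_4)\ge\frac1{54}+\frac{h+1}{108^2}.$$
If $h=-1$, the missing observation of source 1 makes $f(q)$ strictly larger. If $h\ge0$, the extra observations of source 1 reduce $f$ by at most $h/108^2$. $\square$

Fix $T$. For $t<T$, Lemma 6 consists of finitely many strict inequalities, as does the statement that $g_1(te_1)>0$. They continue to hold on a neighborhood of $V^*$. Fix $V$ in this neighborhood, and let $\kappa>0$ be the smallest margin in the inequalities of Lemma 6.

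### F.2 The Decision Problem

Let $\tau_t=f(0)-f(te_1)$, so that $0=\tau_0<\dots<\tau_T$. For $0\le t<T$ and $j\in\{2,3,4\}$, introduce a *task* $k=(t,j)$. Its deadline, target variance and slope are
$$D_k=t+1+|p^j|,\qquad v_k=f\bigl((t+1)e_1+p^j\bigr),\qquad\lambda_k=\sqrt{2(T-t-j/5)}.$$
Define
$$\Phi(\tau)=1+\sum_{u=0}^{T-1}(\tau_u-\tau)^+,\qquad\ell_k(\tau)=\Phi(\tau_t)-\tfrac12\lambda_k^2(\tau-\tau_t).$$
The function $\Phi$ is convex, with one-sided slopes $-(T-t)$ and $-(T-t-1)$ at $\tau_t$. The slope of $\ell_k$ lies strictly between them. Hence
$$\ell_{(t,j)}(\tau)\le\Phi(\tau),\quad\text{with equality only at }\tau=\tau_t.\tag{16}$$

Let $N$ be a large parameter and $M=N^{3/4}$. The *stake* of task $k$ is
$$S_k=\exp\Bigl(N^2\ell_k(0)+N\lambda_k\omega-\tfrac12N^2\lambda_k^2f(0)\Bigr).$$
Under a posterior $\omega\sim\mathcal N(\mu,v)$, Gaussian integration gives
$$\mathbb E S_k=\exp\bigl(N^2\ell_k(f(0)-v)+N\lambda_k\mu\bigr),\tag{17}$$
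$$\mathbb E\bigl[S_k\cosh(M(x-\omega))\bigr]=\mathbb E S_k\cdot e^{M^2v/2}\cosh\bigl(M(x-\mu-N\lambda_kv)\bigr).\tag{18}$$

The action is $a\in\mathbb R^4$, and the payoff at date $D$ is
$$u_D(a,\omega)=-(a_1-\omega)^2-\frac1{\pi(D)}\sum_{k=(t,j):\,D_k=D}S_k\,e^{-M^2v_k/2}\cosh\bigl(M(a_j-\omega)\bigr).$$
Each coordinate of $a$ appears at most once. Every optimal action has $a_1=\mu$, so the sensitivity requirement of Section 4.1 holds.

By (18), once actions are chosen optimally, the DM minimizes the expectation of
$$\mathcal L=\sum_D\pi(D)f(q(D))+\sum_kS_k\exp\Bigl(\tfrac12N^{3/2}\bigl(f(q(D_k))-v_k\bigr)\Bigr).$$
This expectation is finite for every strategy. After date $T+35$ the problem is prediction, so an optimal strategy exists by backward induction from that date.

### F.3 Completing the Proof

Consider a history with division $te_1$, where $t<T$, and posterior mean $|\mu|\le N^{1/4}$. Constants below depend on $V$ and $T$, but not on $N$ or the history.

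Put $Z=\exp(N^2\Phi(\tau_t))\ge1$. By (16) and (17), each of the three tasks $(t,j)$ has conditional expected stake $Z\exp(O(N^{5/4}))$. For some $\eta>0$ and all large $N$, every other task has conditional expected stake at most $Ze^{-\eta N^2}$.

*Suppose the DM next observes $j\ne1$.* Whatever she does afterwards, her variance at the deadline of task $(t,j)$ exceeds its target by at least $\kappa$. So the conditional expectation of $\mathcal L$ is at least
$$Z\exp\bigl(\tfrac12\kappa N^{3/2}-O(N^{5/4})\bigr).\tag{19}$$

*Suppose she instead observes source 1.* Her posterior mean moves by $X\sim\mathcal N(0,\delta)$, where $\delta=\tau_{t+1}-\tau_t>0$. Let her select the $j$ for which $N\lambda_{(t,j)}\delta$ is closest to $X$, acquire the bundle $p^j$, and then continue arbitrarily. This meets the target of the selected task exactly.

By (17), reweighting the conditional distribution by $S_{(t,j)}$ changes the law of $X$ to $\mathcal N(N\lambda_{(t,j)}\delta,\delta)$. The three slopes are distinct. Under the law reweighted for task $(t,j)$, she therefore selects a different task with probability at most $e^{-\eta N^2}$, after decreasing $\eta$ if necessary.

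Since always $f\le f(0)$, the conditional expectation of $\mathcal L$ under this plan is at most
$$f(0)+3Ze^{O(N^{5/4})}\Bigl(1+e^{-\eta N^2+N^{3/2}f(0)/2}\Bigr)+3TZe^{-\eta N^2+N^{3/2}f(0)/2}\le Ze^{O(N^{5/4})}.$$
For large $N$ this is strictly less than (19). Hence every optimal strategy observes source 1 at almost every such history that it reaches.

Finally, let $\mu_t\sim\mathcal N(0,\tau_t)$ be the posterior mean given the first $t$ draws from source 1. By induction on $t$, we have $d(T)=Te_1$ almost surely on the event $\{\max_{t<T}|\mu_t|\le N^{1/4}\}$. The law of $(\mu_t)$ does not depend on $N$. So this event has probability at least $1-\varepsilon$ for large $N$. $\square$
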